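# Short Proofs of the Existence of Periodic Solutions with Applications to Extremum-Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of the two main theorems in a recent paper of Karafyllis and Krstic on time-periodic $C^1$ systems. The first, which goes back to Massera, states that bounded solutions of scalar systems approach periodic solutions. The second gives an attracting periodic solution in a compact, convex set that traps a solution, provided that the logarithmic norm of the Jacobian on this set is bounded by a continuous periodic function with negative mean. We prove it with one first-derivative test and one Cauchy sequence, using no return map, fixed point theorem or Coppel inequality. We also prove directly their theorem on extremum seeking for a static scalar map, with explicit conditions on the gain.

## 1. Introduction

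A basic question about a periodically forced system is whether its solutions settle into the rhythm of the forcing. Motivated by extremum seeking, Karafyllis and Krstic [5] gave two sufficient conditions:

1) the system is scalar and the solution is bounded (Theorem 1 below);
2) the solution is eventually confined to a compact, convex set on which the system contracts on average over a period (Theorem 2 below).

The first result is due to Massera [10] (see also [4]). The second extends the entrainment theorem of Russo, di Bernardo and Sontag [11] to compact, convex sets that need not be invariant, and to contraction rates that may change sign. It was carried over to almost periodic systems in [6].

Our main purpose is to simplify the proof of Theorem 2. The proof in [5] first estimates the distance between two solutions. It averages the Jacobian along a segment, bounds the logarithmic norm of this matrix integral, and invokes Coppel's inequality [2], which in turn rests on a differential inequality for the non-smooth norm of a solution. It then builds a closed domain for the return map, applies Banach's theorem, and passes from discrete time back to continuous time.

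We replace the whole first part by the first-derivative test, applied to a scalar $C^1$ function at a single instant. For the second part, we observe that all translates of a trapped solution start within the diameter of the trapping set from one another. One inequality then gives existence, uniqueness and attraction.

The ingredients have a history. Comparing a solution with its translates is Massera's idea, and our proof of Theorem 1 is a compact form of his argument, for which we claim no novelty. Lohmiller and Slotine [8] and Zuyev and Benner [14] use Cauchy sequences of translates under contraction at every instant, and translates also drive the argument in [6]. The relation between supporting functionals and the logarithmic norm goes back to Lumer [9], and such functionals are a standard tool for differentiating a norm along a curve [7]. See [1, 3] for related pairings in contraction theory. Our contribution is to combine these ideas so that no norm is differentiated and no matrix is integrated.

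Section 2 states the two theorems. Section 3 treats extremum seeking, where the change of coordinates used in [5] and Theorem 2 itself both turn out to be unnecessary. Section 4 contains the proofs and Section 5 concludes.

**Notation.**

* $\mathbb{R}_+ := [0,+\infty)$ and $\mathbb{N}:=\{0,1,2,\dots\}$.

* $|\cdot|$ is an arbitrary norm of $\mathbb{R}^n$ and $\|\cdot\|$ is the induced matrix norm. The logarithmic norm of a matrix $J$ is $\mu(J):=\lim_{\eta\to0^+}(\|I+\eta J\|-1)/\eta$.

* A *supporting functional* at $w\ne0$ is a linear map $\ell:\mathbb{R}^n\to\mathbb{R}$ with $\ell(w)=|w|$ and $\ell(z)\le|z|$ for all $z$. One exists because the ball of radius $|w|$ has a supporting hyperplane at $w$.

## 2. Main Results

Throughout, $T>0$ and $f\in C^1(\mathbb{R}_+\times\mathbb{R}^n;\mathbb{R}^n)$ satisfies $f(t+T,z)=f(t,z)$ for all $t\ge 0$ and $z\in\mathbb{R}^n$. We study the system

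$$\dot x(t)=f(t,x(t)) \tag{2.1}$$

and write $\varphi(t,t_0,\xi)$ for the solution that equals $\xi$ at time $t_0$. We need two elementary facts, which come from periodicity and from uniqueness of solutions, respectively.

**Fact I:** If $x$ is a solution on $[t_0,+\infty)$ and $k\in\mathbb{N}$ satisfies $kT\ge t_0$, then the translate $x_k(t):=x(t+kT)$ is a solution on $\mathbb{R}_+$.

**Fact II:** If $n=1$, the difference of two solutions on an interval is everywhere positive, everywhere negative or identically zero.

If a translate of $x$ approaches a $T$-periodic function as $t\to+\infty$, then $x$ approaches the same function. We may therefore always replace a solution by one of its translates.

**Theorem 1 ([10]; Theorem 1 in [5]):** *Let $n=1$ and let $x$ be a bounded solution of (2.1) on $[t_0,+\infty)$. Then (2.1) has a $T$-periodic solution $x^*$ with $|x(t)-x^*(t)|\to0$ as $t\to+\infty$.*

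**Theorem 2 (Theorem 2 in [5]):** *Let $S\subseteq\mathbb{R}^n$ be non-empty and let $C\subseteq\mathbb{R}^n$ be compact and convex. Assume that:*

*(i) for every $t_0\ge0$ and $\xi\in S$ there is $\tau\ge t_0$ such that $\varphi(t,t_0,\xi)\in C$ for all $t\ge\tau$;*

*(ii) there is a continuous $T$-periodic function $p$ with $\int_0^Tp(s)\,ds<0$ and*

$$\mu\left(\frac{\partial f}{\partial z}(t,z)\right)\le p(t)\quad\text{for all } t\ge0,\ z\in C.$$

*Then (2.1) has exactly one $T$-periodic solution $x^*$ with values in $C$. Moreover, $|\varphi(t,t_0,\xi)-x^*(t)|\to0$ as $t\to+\infty$ for all $t_0\ge0$ and $\xi\in S$.*

The requirement $S\neq\varnothing$ is implicit in [5] and explicit in the restatement in [6]. As in [5], the norm is arbitrary, $p$ may take positive values, and neither invariance of $C$ nor forward completeness is assumed.

Both theorems hold because the sequence $x(t),x(t+T),x(t+2T),\dots$ converges. It is monotone in Theorem 1 and Cauchy in Theorem 2.

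## 3. Applications to Extremum-Seeking

The extremum seeking scheme for a static map $h\in C^3(\mathbb{R})$ is

$$\dot x(t)=-\varepsilon\sin(t)\,h\big(x(t)+a\sin(t)\big), \tag{3.1}$$

where $\varepsilon,a>0$. By Theorem 1, each bounded solution of (3.1) approaches a $2\pi$-periodic solution. To locate the limit we assume, as in [5], that

$$zh'(z)>0\ \text{ for } z\ne0,\qquad h'(0)=0,\qquad h''(0)>0. \tag{3.2}$$

Given $R>0$, set

$$\sigma:=\inf_{0<|z|\le2R+1}\frac{h'(z)}{z},\qquad M_j:=\max_{|z|\le2R+2}|h^{(j)}(z)|\quad(j=0,1,2,3),\qquad\gamma:=M_3 .$$

By (3.2), $\sigma>0$.

**Theorem 3:** *Assume (3.2), let $R,\varepsilon>0$ and $a\in(0,1]$, and define*

$$r:=\frac{a^2\gamma}{8\sigma}+\frac{16\varepsilon M_0M_1}{\pi a\sigma}.$$

*Suppose that*

$$4\varepsilon M_0<1,\qquad r<2R,\qquad \gamma\left(r+\frac a2\right)+\frac{16\varepsilon M_0M_2}{\pi a}<h''(0). \tag{3.3}$$

*Then exactly one $2\pi$-periodic solution $x^*$ of (3.1) meets $[-2R,2R]$, and it satisfies $\max_t|x^*(t)|\le r$. Every solution with $|x(t_0)|\le2R$ for some $t_0\ge0$ exists for all $t\ge t_0$ and satisfies $|x(t)-x^*(t)|\to0$ as $t\to+\infty$.*

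The first assertion of Theorem 4 in [5] is the statement on bounded solutions made after (3.1). The rest of that theorem is the following corollary.

**Corollary 1:** *Assume (3.2), and let $a\in(0,1]$ and $R>0$ satisfy*

$$a\gamma\big(12\sigma h''(0)+(\gamma+6\sigma)^2\big)<18\pi\sigma^2h''(0),\qquad a^2\gamma<6\sigma R. \tag{3.4}$$

*Put $K:=8M_0\big(\frac{2}{a\sigma}\max_{|z|\le3R+2}|h'(z)|+1\big)$. For all sufficiently small $\varepsilon>0$, system (3.1) has a unique $2\pi$-periodic solution $x^*$ with $\max_t|x^*(t)|\le\frac{a^2\gamma}{6\sigma}+\varepsilon K$. Every solution with $|x(t_0)|\le R$ for some $t_0\ge 0$ exists for all $t\ge t_0$ and satisfies $|x(t)-x^*(t)|\to0$ as $t\to+\infty$.*

We prove Theorem 3 by computing the displacement over one period to first order in $\varepsilon$, a classical device of perturbation theory. For the interpretation of the leading term as an averaged gradient, see [12, 13].

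## 4. Proofs

Theorems 1 and 2 share the following passage to the limit.

**Lemma 1:** *Let $x$ be a bounded solution of (2.1) on $\mathbb{R}_+$ such that $x^*(t):=\lim_{k\to\infty}x_k(t)$ exists for every $t\ge0$. Then $x^*$ is a $T$-periodic solution and $|x(t)-x^*(t)|\to0$ as $t\to+\infty$.*

**Proof:** Periodicity follows from $x_k(t+T)=x_{k+1}(t)$. By bounded convergence, the equation

$$x_k(t)=x_k(0)+\int_0^tf(s,x_k(s))\,ds$$

also holds with $x^*$ in place of $x_k$. Hence $x^*$ is continuous and solves (2.1). Subtracting the two equations and using bounded convergence again, we get

$$\max_{[kT,(k+1)T]}|x-x^*|=\max_{[0,T]}|x_k-x^*|\le|x_k(0)-x^*(0)|+\int_0^T|f(s,x_k(s))-f(s,x^*(s))|\,ds\to0 .\qquad ◁$$

**Proof of Theorem 1:** After a translation, $x$ is a bounded solution on $\mathbb{R}_+$. By Facts I and II, $x_1-x$ has constant sign. Since $x_{k+1}(t)-x_k(t)=(x_1-x)(t+kT)$, the bounded sequence $x_k(t)$ is monotone in $k$ for each $t$. Lemma 1 applies. ◁

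The next lemma is the only estimate needed for Theorem 2.

**Lemma 2:** *Let $C$ be convex and let $q$ be a continuous function with $\mu\big(\frac{\partial f}{\partial z}(t,z)\big)<q(t)$ for all $t\ge0$ and $z\in C$. Put $E(t):=\exp\big(\int_0^tq(s)\,ds\big)$. Then any two solutions $x,y:\mathbb{R}_+\to C$ of (2.1) satisfy*

$$|x(t)-y(t)|\le|x(0)-y(0)|\,E(t)\quad\text{for all } t\ge0.$$

**Proof:** Let $v:=x-y$ and suppose that the inequality fails at $t_1$. Then $|v|/E$ attains its maximum over $[0,t_1]$ at some $s>0$, and $w:=v(s)\ne0$. Let $\ell$ be a supporting functional at $w$.

The $C^1$ function $\ell(v)/E$ is at most $|v|/E$, with equality at $s$. Its maximum over $[0,s]$ is therefore attained at the right endpoint, so its derivative there is non-negative. This means that

$$\ell(\dot v(s))\ge q(s)|w|. \tag{4.1}$$

Now apply the mean value theorem to the scalar function $z\mapsto\ell(f(s,z))$ on the segment from $y(s)$ to $x(s)$. It gives $\ell(\dot v(s))=\ell(Jw)$, where $J=\frac{\partial f}{\partial z}(s,z)$ for some $z\in C$. For every $\eta>0$,

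$$\ell(Jw)=\frac{\ell(w+\eta Jw)-|w|}{\eta}\le\frac{\|I+\eta J\|-1}{\eta}\,|w| .$$

Letting $\eta\to0^+$ gives $\ell(\dot v(s))\le\mu(J)|w|<q(s)|w|$, which contradicts (4.1). ◁

**Proof of Theorem 2:** Let $q:=p+\alpha$, where the constant $\alpha>0$ is so small that $\int_0^Tq(s)\,ds<0$. Then $E(t)\to0$ as $t\to+\infty$, because $E(t+T)=E(T)E(t)$ and $E(T)<1$. By Lemma 2, all solutions $x,y:\mathbb{R}_+\to C$ satisfy

$$|x(t)-y(t)|\le\operatorname{diam}(C)\,E(t)\quad\text{for all } t\ge0. \tag{4.2}$$

By (i) and Fact I, every solution that starts in $S$ has a translate that maps $\mathbb{R}_+$ into $C$. Let $x$ be one such translate. Applying (4.2) to $x$ and $x_j$ at time $t+kT$, we obtain

$$|x_k(t)-x_{k+j}(t)|\le\operatorname{diam}(C)\,E(t+kT)\quad\text{for all } j,k\in\mathbb{N}.$$

Thus $x_k(t)$ is a Cauchy sequence in $C$, and Lemma 1 gives a $T$-periodic solution $x^*:\mathbb{R}_+\to C$.

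By (4.2), every solution $y:\mathbb{R}_+\to C$ approaches $x^*$, and hence so does every solution that starts in $S$. If $y$ is also $T$-periodic, then $y-x^*$ is periodic and tends to zero, so $y=x^*$. ◁

It remains to prove the results of Section 3.

**Proof of Theorem 3:** Define

$$H(z):=\int_0^{2\pi}\sin(t)\,h(z+a\sin t)\,dt=a\int_0^{2\pi}\cos^2(t)\,h'(z+a\sin t)\,dt,$$

where the second equality is an integration by parts.

*Step 1: Two bounds for $H$.* For $|z|\le2R$, Taylor's formula gives

$$|h'(z+a\sin t)-h'(z)-a\sin(t)h''(z)|\le\tfrac12\gamma a^2\sin^2t .$$

The integrals of $\cos^2t$, $\cos^2t\sin t$ and $\cos^2t\sin^2t$ over a period are $\pi$, $0$ and $\pi/4$. Hence $|H(z)-\pi ah'(z)|\le\pi a^3\gamma/8$, and the definition of $r$ yields

$$\operatorname{sgn}(z)H(z)\ge\pi a\left(\sigma|z|-\frac{a^2\gamma}{8}\right)>16\varepsilon M_0M_1\quad\text{for } r<|z|\le2R. \tag{4.3}$$

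For $|z|\le r$ we have $h''(z+a\sin t)\ge h''(0)-\gamma(r+a|\sin t|)$. Since $\int_0^{2\pi}\cos^2t\,|\sin t|\,dt=4/3<\pi/2$, condition (3.3) yields

$$H'(z)\ge\pi a\left(h''(0)-\gamma\left(r+\frac a2\right)\right)>16\varepsilon M_0M_2\quad\text{for } |z|\le r. \tag{4.4}$$

*Step 2: Convergence.* Let $x$ be a solution with $|x(s)|\le2R$. As long as $|x(t)|\le2R+1$, we have $|\dot x(t)|\le\varepsilon M_0|\sin t|$. The integral of $|\sin t|$ over a period is $4$, and $4\varepsilon M_0<1$. So the solution exists on $[s,s+2\pi]$ and

$$|x(t)-x(s)|\le4\varepsilon M_0\quad\text{for } t\in[s,s+2\pi]. \tag{4.5}$$

Integrating (3.1) over this interval and replacing $x(t)$ by $x(s)$ inside $h$, we get

$$|x(s+2\pi)-x(s)+\varepsilon H(x(s))|\le16\varepsilon^2M_0M_1 .$$

Together with (4.3), this shows that

$$r<|x(s)|\le2R\quad\Longrightarrow\quad x(s)\big(x(s+2\pi)-x(s)\big)<0. \tag{4.6}$$

In particular, after one period the solution from $2R$ is below $2R$, and the solution from $-2R$ is above $-2R$. By Fact II and induction, $|x(t_0)|\le2R$ implies $|x(t_0+2\pi k)|\le2R$ for all $k\in\mathbb{N}$. Such a solution exists for all $t\ge t_0$ and is bounded, by (4.5). By Theorem 1 it approaches a $2\pi$-periodic solution $x^*$, and $|x^*(t_0)|\le2R$.

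By (4.6), a $2\pi$-periodic solution takes no value $z$ with $r<|z|\le2R$. If it meets $[-2R,2R]$, continuity therefore confines it to $[-r,r]$.

*Step 3: Uniqueness.* Suppose that $x$ and $y$ are distinct $2\pi$-periodic solutions in $[-r,r]$. By Fact II we may assume $x>y$. With $z_\lambda:=y+\lambda(x-y)$, we have

$$\frac{d}{dt}\ln\big(x(t)-y(t)\big)=-\varepsilon\sin(t)\int_0^1h'(z_\lambda(t)+a\sin t)\,d\lambda .$$

The left side has zero integral over $[0,2\pi]$. On that interval, (4.5) gives $|z_\lambda(t)-z_\lambda(0)|\le4\varepsilon M_0$ for $\lambda\in[0,1]$. Hence

$$0=\int_0^1\!\int_0^{2\pi}\sin(t)\,h'(z_\lambda(t)+a\sin t)\,dt\,d\lambda\ge\int_0^1H'(z_\lambda(0))\,d\lambda-16\varepsilon M_0M_2,$$

which contradicts (4.4). ◁

**Proof of Corollary 1:** As $\varepsilon\to0^+$, $r$ tends to $\rho:=a^2\gamma/(8\sigma)$, and $\rho<R$ by (3.4). Using $a\le1$, then $9\sigma(\gamma+4\sigma)\le(\gamma+6\sigma)^2$, and then (3.4), we find

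$$\gamma\left(\rho+\frac a2\right)\le\frac{a\gamma(\gamma+4\sigma)}{8\sigma}\le\frac{a\gamma(\gamma+6\sigma)^2}{72\sigma^2}<\frac\pi4h''(0)<h''(0).$$

Thus (3.3) holds for all small $\varepsilon>0$. Since $K\ge16M_0M_1/(a\sigma)$ and $a^2\gamma/(6\sigma)<R$, we also have

$$r\le\frac{a^2\gamma}{6\sigma}+\varepsilon K\le2R$$

for all small $\varepsilon>0$. Every assertion now follows from Theorem 3. ◁

## 5. Conclusions and Future Work

Both main theorems of [5] reduce to the convergence of the translates of one solution. In Theorem 2 this convergence, together with uniqueness and attraction, follows from inequality (4.2), and that inequality comes from a first-derivative test. For extremum seeking under (3.2) and (3.3), Theorem 1 and a one-period estimate suffice.

The proof of Theorem 3 relies on the order of the real line. For maps of several variables this order is unavailable, and it would be interesting to know whether Lemma 2 can replace it with equal economy.

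## References

[1] Z. Aminzare and E. D. Sontag, "Contraction Methods for Nonlinear Systems: A Brief Introduction and Some Open Problems", *Proceedings of the 53rd IEEE Conference on Decision and Control*, 2014, 3835–3847.

[2] W. A. Coppel, *Stability and Asymptotic Behavior of Differential Equations*, Heath, 1965.

[3] A. Davydov, S. Jafarpour and F. Bullo, "Non-Euclidean Contraction Theory for Robust Nonlinear Stability", *IEEE Transactions on Automatic Control*, 67, 2022; arXiv:2103.12263.

[4] M. Fleury, J. G. Mesquita and A. Slavík, "Massera's Theorems for Various Types of Equations with Discontinuous Solutions", *Journal of Differential Equations*, 269, 2020.

[5] I. Karafyllis and M. Krstic, "On the Existence of Periodic Solutions with Applications to Extremum-Seeking", arXiv:2602.13615, 2026.

[6] I. Karafyllis and M. Krstic, "On the Existence of Almost Periodic Solutions with Applications to Global Entrainment", arXiv:2607.10838, 2026.

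[7] T. Kato, "Nonlinear Semigroups and Evolution Equations", *Journal of the Mathematical Society of Japan*, 19, 1967, 508–520.

[8] W. Lohmiller and J.-J. E. Slotine, "On Contraction Analysis for Non-Linear Systems", *Automatica*, 34, 1998, 683–696.

[9] G. Lumer, "Semi-Inner-Product Spaces", *Transactions of the American Mathematical Society*, 100, 1961, 29–43.

[10] J. L. Massera, "The Existence of Periodic Solutions of Systems of Differential Equations", *Duke Mathematical Journal*, 17, 1950, 457–475.

[11] G. Russo, M. di Bernardo and E. D. Sontag, "Global Entrainment of Transcriptional Systems to Periodic Inputs", *PLoS Computational Biology*, 6, 2010, e1000739.

[12] S. Wildhagen, S. Michalowsky, J. Feiling and C. Ebenbauer, "Characterizing the Learning Dynamics in Extremum Seeking", arXiv:1809.04532, 2018.

[13] A. Williams, "Multivariable Extremum Seeking for Locally Lipschitz Objectives", arXiv:2609.04401, 2026.

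[14] A. Zuyev and P. Benner, "Periodic Solutions of Nonlinear Control Systems with Switching: A Lie-Algebraic and Contraction Approach", arXiv:2603.20935, 2026.
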